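\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\def\mc{\mathcal}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}

\begin{document}
\title{Minimum Sensor/Driver Sets in Generic Kronecker Powers: Exact Counts for Strongly Connected Seeds and Growth Rates for All Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many nodes must be measured (or driven) to make the $k$th Kronecker power of a directed seed network observable (or controllable). The seed has $n$ nodes and generic constant link weights, and all $k$ factors carry the same weights. For a strongly connected seed we find the exact number and an optimal placement. The number is $n^k-r^k$ if the seed has structural rank $r<n$. For full structural rank and period $p$ it is $p^{k-1}M(n/p,k)$, where $M(m,k)$ is the largest multinomial coefficient of order $k$ with $m$ parts. For a self-damped seed, it equals $M(n,k)$ for every $k$ if and only if the strongly connected components form a chain. For every fixed seed of full structural rank it is $\Theta(n^k/k^{(m-c)/2})$, where $m$ is the sum of size divided by period over the strongly connected components and $c$ is the number of weak components. The proofs rest on a computation of the generic Galois group of a strongly connected network of full structural rank. For these seeds, the optimal placements come from the Garsia--Procesi monomial basis.
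\end{abstract}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{L}{arge} networks are often built by multiplying one small network by itself. The Kronecker graph model of web and social networks is generated by the powers $A^{\otimes k}$ of a single seed matrix~\cite{leskovec}. The same matrices govern the joint statistics of $k$ identical agents. In both settings a few weights are reused throughout a network of $n^k$ nodes. We study the effect of this reuse on the number of sensor or driver nodes.

Controllability and observability of Cartesian products are treated in~\cite{chapman,grid}, where~\cite{grid} exploits the symmetries of grids. For Kronecker products, the two closest works are~\cite{DK} and~\cite{hao}. Doostmohammadian and Khan~\cite{DK} apply the structural criterion of Lin~\cite{lin} to the zero pattern of a product. They obtain sufficient conditions in terms of structural rank (S-rank), self-damping and strong connectivity. For a strongly connected, self-damped seed, repeated use of \cite[Theorem~4]{DK} gives one sensor for the pattern of every power. This count does not take into account that the factors have equal weights. Hao, Wang, Duan and Chen~\cite{hao} give an exact eigenvector test for two numerically specified factors and an input matrix of product form. Their Example~1 is a Kronecker square that is not controllable from a given node, but they do not minimize the number of driver nodes.

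For an arbitrary system, the least number of outputs is the largest geometric multiplicity of an eigenvalue, provided that one output may combine many states~\cite{yuan,zhou}. If each sensor reads one node, this multiplicity is only a lower bound, and the minimization is NP-hard for general numerical matrices~\cite{olshevsky}. It is therefore not clear in advance that the bound can be met on a Kronecker power, or that the answer can be read from the seed graph. We are not aware of earlier work on this question.

We prove the following for generic weights, with one node per sensor. Let $M(m,k)$ be the maximum of $k!/(\alpha_1!\cdots\alpha_m!)$ over nonnegative integers with $\sum_j\alpha_j=k$.
\begin{itemize}
\item For every strongly connected seed and every $k$, the multiplicity bound is attained by an explicit placement (Theorem~\ref{thm_sc}). If the seed is also aperiodic and of full S-rank, then exactly $M(n,k)$ sensors are needed, and one placement serves all such seeds on $n$ nodes.
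\item For a self-damped seed, $M(n,k)$ sensors suffice for all $k$ exactly when its strongly connected components are totally ordered (Theorem~\ref{thm_chain}).
\item For every fixed seed, we determine the growth in $k$ up to constant factors (Theorem~\ref{thm_rate}).
\end{itemize}
In particular, the powers of a fixed strongly connected, self-damped seed with $n\ge2$ need $\Theta(\mc N/(\log \mc N)^{(n-1)/2})$ sensors on their $\mc N=n^k$ nodes, although their zero patterns need only one.

Several tools are borrowed. Our placements are the exponent sets of the monomial bases of Garsia and Procesi~\cite{GP}. The passage from a large Galois group to nonvanishing minors of eigenvector matrices is due to Emmrich~\cite{emmrich}; see~\cite{BGS} for its use with random tridiagonal matrices. We establish the required Galois group for every strongly connected pattern of full S-rank (Theorem~\ref{thm_galois}). The last step of that proof adapts the classical argument for Morse polynomials~\cite[Sec.~4.4]{serre}.

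Section~\ref{sec_prob} states the problem and collects lemmas. Section~\ref{sec_seed} studies the spectrum of the seed, and Section~\ref{sec_main} proves the results on its powers. Sections~\ref{sec_app} and~\ref{sec_ex} give an application and examples, and Section~\ref{sec_con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec_prob}

\subsection{Problem Statement}
The \textit{seed} $\mc G$ is a directed network on $[n]=\{1,\dots,n\}$, with self-links allowed. The link $(i,j)$ goes from $i$ to $j$. Its weight $a_{ij}$ is the $(j,i)$ entry of the system matrix $A$, and all other entries are zero. The nodes of the $k$th Kronecker power, $k\ge1$, are the words in $[n]^k$, and its dynamics are
\[
x(t+1)=A^{\otimes k}x(t).
\]
A set $\Omega\subseteq[n]^k$ is \textit{observing} if this system is observable from the coordinates in $\Omega$. By the Popov--Belevitch--Hautus test, this means that no eigenvector of $A^{\otimes k}$ vanishes on $\Omega$. In particular, an eigenspace of dimension $s$ requires at least $s$ sensors in its support.

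\begin{prob}\label{prob}
Given $\mc G$ and $k$, find
\[
\sigma_k(\mc G)=\min\{|\Omega| : \Omega\subseteq[n]^k\text{ is observing}\}.
\]
\end{prob}

\textit{Assumptions:} The weights are constant in time and \textit{generic}, meaning algebraically independent over $\Q$. Almost all real weights are generic. We write $K=\Q(a)\subset\C$ for the field they generate.

The minors of the observability matrix are integer polynomials in the weights. Hence a set that is observing for some choice of weights, even with some weights zero, is observing for every generic choice. Thus $\sigma_k$ depends only on $\mc G$, and it is a lower bound for all choices of weights. Controllability is the same problem for the reversed network. The counts in our theorems are unchanged by reversal, so we discuss only observability.

\subsection{Definitions and Auxiliary Lemmas}
\begin{defn}
The \textit{S-rank} of $\mc G$ is the rank of a generic $A$. The network is \textit{self-damped} if every node has a self-link. We write SC for strongly connected and SCC for strongly connected component, and we order the SCCs by reachability. The \textit{period} of an SCC containing a cycle is the greatest common divisor of its cycle lengths. The \textit{weak components} are the connected components when directions are ignored.
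\end{defn}

A self-damped network has full S-rank, and so does each SCC of a network of full S-rank. We use the following form of the structural controllability theorem.

\begin{lem}[\cite{lin,hosoe}]\label{lem_lin}
Let $o$ be a node. If every node has a path to $o$, then no right eigenvector of $A$ with nonzero eigenvalue vanishes at $o$. If every node is reachable from $o$ and $\mc G$ has full S-rank, then $e_o$ is cyclic, i.e., the vectors $A^te_o$ span $\C^n$.
\end{lem}

A polynomial is \textit{multi-affine} if it has degree at most one in each weight.

\begin{lem}\label{lem_simple}
If $q\in\Q[a]$ is nonzero and multi-affine, then the nonzero roots of $z\mapsto q(za)$ are simple. In particular, the nonzero eigenvalues of $A$ are simple.
\end{lem}
\begin{proof}
Let $g\in\Q[a][z]$ be the primitive minimal polynomial of a multiple root. By Gauss's lemma, $g^2$ divides $q(za)$, so $g$ involves no weight. Then $g$ divides the coefficient of each monomial in $a$, and these coefficients are constant multiples of powers of $z$. Hence the root is zero. For the last claim take $q=\det(I-A)$.
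\end{proof}

We next define the placements. A \textit{partition} of $k$ is a nonincreasing sequence $\mu=(\mu_1,\dots,\mu_m)$ of nonnegative integers with sum $k$. If $\mu_i>0$, then $\mu^{(i)}$ is obtained by lowering $\mu_i$ by one and sorting.

\begin{defn}[\cite{GP}]\label{def_GP}
For $k=0$, let $\mc B(\mu)$ consist of the empty word. For $k\ge1$, let
\[
\mc B(\mu)=\{\,\omega i : \mu_i>0,\ \omega\in\mc B(\mu^{(i)})\,\}\subseteq[m]^k .
\]
Write $\mc B_{m,k}=\mc B(\mu)$ for the \textit{balanced} partition $\mu$, whose $m$ entries differ by at most one.
\end{defn}

The recursion for multinomial coefficients gives $|\mc B(\mu)|=\binom{k}{\mu}$, so $|\mc B_{m,k}|=M(m,k)$. For partitions of $k$, write $\nu\trianglerighteq\mu$ if $\sum_{j\le s}\nu_j\ge\sum_{j\le s}\mu_j$ for all $s$. Equivalently, $T_h(\nu)\ge T_h(\mu)$ for all integers $h\ge0$, where $T_h(\mu)=\sum_j\max(\mu_j-h,0)$. The balanced partition is the least one in this order. The next lemma goes back to~\cite{GP}; we include a proof.

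\begin{lem}\label{lem_nest}
If $\nu\trianglerighteq\mu$, then $\mc B(\nu)\subseteq\mc B(\mu)$. In particular, $\mc B(\nu)\subseteq\mc B_{m,k}$, and $\mc B(\mu^{(s)})\subseteq\mc B(\mu^{(i)})$ if $i\le s$ and $\mu_s>0$.
\end{lem}
\begin{proof}
With brackets denoting an indicator, we have
\begin{equation}\label{eq_T}
T_h(\mu^{(i)})=T_h(\mu)-[\mu_i>h].
\end{equation}
Let $\nu_i>0$. Suppose that $\mu_i\le h<\nu_i$, and let $s<i$ be the number of entries of $\mu$ exceeding $h$. Then
\[
T_h(\mu)=\sum_{j\le s}(\mu_j-h)\le\sum_{j\le s}(\nu_j-h)<T_h(\nu).
\]
This is impossible for $h=0$, so $\mu_i>0$. Together with~\eqref{eq_T}, it also gives $\nu^{(i)}\trianglerighteq\mu^{(i)}$. The inclusion follows by induction on $k$. Finally, \eqref{eq_T} gives $\mu^{(s)}\trianglerighteq\mu^{(i)}$ for $i\le s$.
\end{proof}

Call a square matrix \textit{flag-regular} if, for every $s$, all $s\times s$ minors in its first $s$ rows are nonzero. A word has \textit{content} $\alpha$ if each letter $j$ occurs $\alpha_j$ times. For equal Vandermonde matrices, the next lemma expresses the interpolation property of the Garsia--Procesi monomials. We show that flag-regularity is enough.

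\begin{lem}\label{lem_interp}
Let $P_1,\dots,P_k$ be flag-regular $m\times m$ matrices. Let $w\ne0$ be a combination of the tensors $P_1e_{j_1}\otimes\dots\otimes P_ke_{j_k}$, where $j_1\cdots j_k$ ranges over the words of a fixed content $\alpha$. Then $w$ does not vanish on $\mc B_{m,k}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem_nest}, it suffices to show that $w$ does not vanish on $\mc B(\mu)$, where $\mu$ is $\alpha$ sorted. We use induction on $k$, the case $k=0$ being trivial. After permuting the columns of all the matrices in the same way, we may assume $\alpha=\mu$. Write
\[
w=\sum_{j\le s}w_j\otimes P_ke_j,\qquad w_s\ne0,
\]
where $w_j$ is a combination of the same kind with content $\mu-e_j$. By induction, $w_s(\omega)\ne0$ for some $\omega\in\mc B(\mu^{(s)})$. By Lemma~\ref{lem_nest}, the words $\omega1,\dots,\omega s$ all belong to $\mc B(\mu)$. The values of $w$ at these words are
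\[
w(\omega i)=\sum_{j\le s}(P_k)_{ij}\,w_j(\omega),\qquad i\le s.
\]
The leading $s\times s$ block of $P_k$ is invertible, so these values are not all zero.
\end{proof}

\section{Generic Spectrum of the Seed Network}\label{sec_seed}
To apply Lemma~\ref{lem_interp}, we need the minors of the eigenvector matrix of the seed, and we need to know which products of its eigenvalues coincide. Both follow from one theorem.

Let $\mc G$ be SC, of full S-rank and of period $p$. Its nodes split into cyclic classes $V_t$, $t\in\mathbb Z_p$, with all links going from $V_t$ to $V_{t+1}$. Since $A$ is invertible, each class has $m=n/p$ nodes, and $A^p$ is block diagonal with mutually similar blocks $C_t$. If $f$ is their common characteristic polynomial, then $\det(xI-A)=f(x^p)$. The roots of $f$ are nonzero, and they are distinct by Lemma~\ref{lem_simple}.

\begin{thm}\label{thm_galois}
If $\mc G$ is SC and of full S-rank, then the Galois group of $f$ over $K$ is the full symmetric group on its $m$ roots.
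\end{thm}
\begin{proof}
Assume $m\ge2$ and fix a node $o$. Give a walk $\gamma$ of length $\ell$ the value $z^\ell a^\gamma$, where $a^\gamma$ is the product of its weights. Let $F(z)$ be the sum of the values of the \textit{first-return walks}, which have positive length and meet $o$ exactly at their two ends. For $i\ne o$, let $u_i(z)$ be the sum over walks from $o$ to $i$ that meet $o$ only once. Define $v_i(z)$ in the same way for walks from $i$ to $o$, and set $u_o=v_o=1$.

Let $\Delta=\det(I-zA)$, and let $D$ be the same determinant with row and column $o$ removed. The Schur complement formula gives
\begin{equation}\label{eq_schur}
\Delta=D\,(1-F).
\end{equation}
At a simple eigenvalue $\lambda$, the adjugate of $\lambda I-A$ is the outer product of a right and a left eigenvector. By Lemma~\ref{lem_lin}, applied to $\mc G$ and its reverse, its $(o,o)$ entry is nonzero. So $D$ and $\Delta$ are coprime. Therefore $F$ is a rational function of degree $n$, with $F(0)=0$ and $F(\infty)=\infty$, and each root of $D$ is a pole of $F$.

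By Cramer's rule and strong connectivity, $D$, $DF$, $Du_i$ and $Dv_i$ all have the form $q(za)$ with $q$ nonzero and multi-affine. Moreover, $Du_i$ involves no link leaving $i$, and $Dv_i$ involves no link entering $i$. Write $\partial_{ij}=\partial/\partial a_{ij}$. Marking one traversal of a link gives
\[
\phi_{ij}:=a_{ij}\,\partial_{ij}F=z\,a_{ij}u_iv_j .
\]
For $i\ne o$ we have $v_i=z\sum_ja_{ij}v_j$, and so $\phi_i:=\sum_j\phi_{ij}=u_iv_i$. Hence each first-return walk $\gamma=(i_0,\dots,i_\ell)$ satisfies
\begin{equation}\label{eq_walk}
z^\ell a^\gamma=\prod_{t=1}^{\ell}\phi_{i_{t-1}i_t}\Big/\prod_{t=1}^{\ell-1}\phi_{i_t}.
\end{equation}

Let $\zeta$ be a critical point of $F$ with $F(\zeta)\notin\{0,\infty\}$. Then $\zeta$ is finite, nonzero and algebraic over $K$, and $D(\zeta)\ne0$. The derivations $\partial_{ij}$ extend uniquely to the algebraic closure of $K$. Applying them to $F'(\zeta)=0$, where a prime denotes $d/dz$, gives
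\begin{equation}\label{eq_diff}
\phi_{ij}'(\zeta)+a_{ij}F''(\zeta)\,\partial_{ij}\zeta=0 .
\end{equation}

\textbf{Step 1: no $u_i$ or $v_i$ vanishes at $\zeta$.} Let $(i,j)$ be a link and suppose $u_i(\zeta)=0$. By Lemma~\ref{lem_simple}, $u_i'(\zeta)\ne0$. Since $Du_i$ does not involve $a_{ij}$, we have $\partial_{ij}\zeta=0$. Now~\eqref{eq_diff} gives $v_j(\zeta)=0$. Symmetrically, $v_j(\zeta)=0$ implies $u_h(\zeta)=0$ for every link $(h,j)$. It also implies $j\ne o$, so $u_j(\zeta)=\zeta\sum_ha_{hj}u_h(\zeta)=0$. Thus no link leaves the set $\{i:u_i(\zeta)=0\}$. This set omits $o$, so it is empty. We saw that $v_j(\zeta)=0$ implies $u_j(\zeta)=0$, so no $v_j$ vanishes either. Hence all factors in~\eqref{eq_walk} are nonzero at $\zeta$.

\textbf{Step 2: $F''(\zeta)\ne0$.} Otherwise~\eqref{eq_diff} gives $\phi_{ij}'(\zeta)=0$ for all links. The logarithmic derivative of~\eqref{eq_walk} then gives $\ell/\zeta=0$, which is false.

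\textbf{Step 3: the number $F(\zeta)$ determines $\zeta^p$.} Since $F'(\zeta)=0$, the chain rule gives $a_{ij}\partial_{ij}\bigl(F(\zeta)\bigr)=\phi_{ij}(\zeta)$. So two such critical points with the same value have the same $\phi_{ij}$. By~\eqref{eq_walk}, they have the same $\ell$th power for every first-return length $\ell$. The greatest common divisor of these lengths is $p$.

\textbf{Step 4: monodromy.} Write $F(z)=\Phi(z^p)$, where $\Phi$ has degree $m$. By Steps 2 and 3, the local monodromy of $\Phi$ at each branch point other than $0$ and $\infty$ is a transposition. If $F$ were a monomial, all first-return walks would have length $n$, and $m$ would be $1$. So $F$ has a finite nonzero zero or pole, which is simple by Lemma~\ref{lem_simple}. Consequently the local monodromy $\pi$ at one of $0,\infty$ fixes a sheet.

The monodromy group $\Gamma$ is transitive. It is generated by $\pi$ and transpositions, because one branch point may be omitted from the generators. The subgroup $\Gamma_0$ generated by all transpositions in $\Gamma$ is normal, so $\Gamma=\Gamma_0\langle\pi\rangle$. Applying this to the sheet fixed by $\pi$ shows that $\Gamma_0$ is transitive. A transitive group generated by transpositions is the full symmetric group.

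Thus, for an indeterminate $\tau$, the equation $1-\tau\Phi(y)=0$ has the full symmetric group over $\C(\tau)$. Multiply the weights of the links leaving $o$ by $\tau$. The new weights are algebraically independent, so they generate a subfield of $\C(\tau)$ isomorphic to $K$. By~\eqref{eq_schur}, this isomorphism takes $\Delta$ to $D(1-\tau F)$. Passing to a subfield cannot shrink the Galois group, and $\Delta=z^nf(z^{-p})$. The theorem follows.
\end{proof}

\begin{cor}\label{cor_minors}
Under the assumptions of Theorem~\ref{thm_galois}, all minors of an eigenvector matrix of each $C_t$ are nonzero.
\end{cor}
\begin{proof}
This is the argument of~\cite{emmrich}. Since $f$ is irreducible, the eigenvectors can be scaled to be the values of one vector in $K[y]^m$ at the roots of $f$. Any $s$ rows of the resulting invertible matrix contain a nonzero $s\times s$ minor. The Galois group takes this minor, up to sign, to every other one in those rows.
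\end{proof}

Now let $\mc G$ be any network of full S-rank. Each SCC $\mc S$ has its own period $p(\mc S)$ and its own polynomial $f$. List the roots of all these polynomials as $y_1,\dots,y_m$, where
\begin{equation}\label{eq_m}
m=\sum_{\mc S}|\mc S|/p(\mc S).
\end{equation}

\begin{lem}\label{lem_indep}
If $\prod_jy_j^{d_j}=1$ with integers $d_j$, then all $d_j=0$.
\end{lem}
\begin{proof}
The part $\xi$ of the product that belongs to one SCC is algebraic over the weights of that SCC, and also over the remaining weights. So $\xi$ is an algebraic number. We may therefore assume that $\mc G$ is SC and that $\xi=\prod_jy_j^{d_j}$ is an algebraic number. If the $d_j$ are all equal, then $\xi=\pm(\det A)^{d_1}$, which forces $d_1=0$.

Suppose instead that $d_1\ne d_2$. Dividing $\xi$ by its image under the transposition of $y_1$ and $y_2$ shows that $y_1/y_2$ is an algebraic number. By Theorem~\ref{thm_galois}, so is every ratio $y_i/y_j$. Let $E_j$ be the $j$th elementary symmetric function of the roots. Then $E_j^m/E_m^j$ is an algebraic number in $K$, so it is rational. Since $m\ge2$, there is a cycle of some length $pj<n$. Setting all weights off this cycle to zero annihilates the polynomial $E_m$ but not $E_j$, a contradiction.
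\end{proof}

Let $p_j$ be the period of the SCC of $y_j$, and let $L$ be the least common multiple of the periods. The matrix $A$ is diagonalizable by Lemma~\ref{lem_simple}. Let $U_j$ be the span of its $p_j$ eigenvectors whose eigenvalues satisfy $\lambda^{p_j}=y_j$. For a content $\alpha$, put
\[
W_\alpha=\bigoplus U_{j_1}\otimes\dots\otimes U_{j_k},\qquad
\dim W_\alpha=\binom{k}{\alpha}\prod_jp_j^{\alpha_j},
\]
where the sum is over the words in $[m]^k$ of content $\alpha$.

\begin{cor}\label{cor_spaces}
Let $\mc G$ have full S-rank. Every eigenvector of $A^{\otimes k}$ lies in some $W_\alpha$, and each $W_\alpha$ is the sum of at most $L$ eigenspaces of $A^{\otimes k}$.
\end{cor}
\begin{proof}
The matrix $(A^{\otimes k})^L$ acts on $W_\alpha$ as the scalar $\prod_jy_j^{\alpha_jL/p_j}$. These scalars are distinct by Lemma~\ref{lem_indep}, and each has only $L$ roots of order $L$.
\end{proof}

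\section{Main Results}\label{sec_main}
We first solve Problem~\ref{prob} for all SC seeds.

\begin{thm}\label{thm_sc}
Let $\mc G$ be SC, with $n$ nodes and S-rank $r$.

(i) If $r=n$ and the period is $p$, then
\[
\sigma_k(\mc G)=p^{k-1}M(n/p,k).
\]
For $p=1$, the set $\mc B_{n,k}$ is a minimum observing set, for any numbering of the nodes.

(ii) If $r<n$, then $\sigma_k(\mc G)=n^k-r^k$. If $R$ indexes $r$ independent columns of $A$, then $[n]^k\setminus R^k$ is a minimum observing set.
\end{thm}
\begin{proof}
\textbf{Necessity:} In case (i), take $\alpha$ balanced. Then $W_\alpha$ has dimension $p^kM(m,k)$ and is the sum of at most $p$ eigenspaces. In case (ii), the kernel of $A^{\otimes k}$ has dimension $n^k-r^k$.

\textbf{Sufficiency in (i):} Number each cyclic class by $[m]$, so that each \textit{cell} $V_{t_1}\times\dots\times V_{t_k}$ is a copy of $[m]^k$. Place sensors on $\mc B_{m,k}$ in each of the $p^{k-1}$ cells with $t_1=0$. Suppose that an eigenvector $w\in W_\alpha$ vanishes at all sensors.

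The matrix $(A^{\otimes k})^p$ is block diagonal, with block $C_{t_1}\otimes\dots\otimes C_{t_k}$ on each cell. Let $P_t$ be an eigenvector matrix of $C_t$, with columns ordered as $y_1,\dots,y_m$. By Lemma~\ref{lem_indep}, the restriction of $w$ to a cell is a combination of tensors $P_{t_1}e_{j_1}\otimes\dots\otimes P_{t_k}e_{j_k}$ of content $\alpha$. Corollary~\ref{cor_minors} and Lemma~\ref{lem_interp} show that $w$ is zero on all cells with $t_1=0$. Every link raises $t_1$ by one, and the eigenvalue of $w$ is nonzero. So $w$ is also zero on the cells with $t_1=1,2,\dots,p-1$, a contradiction.

\textbf{Sufficiency in (ii):} The columns of $A^{\otimes k}$ indexed by $R^k$ are independent, so no nonzero null vector is supported in $R^k$. Suppose that $w$ is supported in $R^k$ and has eigenvalue $\lambda\ne0$. Then $w$ lies in the image of $(A^n)^{\otimes k}$. By Lemma~\ref{lem_simple}, the image of $A^n$ has a basis of eigenvectors $x_j$ with distinct nonzero eigenvalues $\lambda_j$. Hence
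\[
w=\sum\beta_{j_1\cdots j_k}\,x_{j_1}\otimes\dots\otimes x_{j_k},
\]
where the sum is over the words with $\lambda_{j_1}\cdots\lambda_{j_k}=\lambda$. Take $o\notin R$ and restrict $w$ to the nodes with first letter $o$:
\[
\sum\beta_{j_1\cdots j_k}\,x_{j_1}(o)\,x_{j_2}\otimes\dots\otimes x_{j_k}=0 .
\]
Here $j_2,\dots,j_k$ determine $j_1$, and $x_{j_1}(o)\ne0$ by Lemma~\ref{lem_lin}. So all coefficients vanish, a contradiction.
\end{proof}

Self-damped networks are the main class considered in~\cite{DK}. For them, we can say exactly how far the value $M(n,k)$ extends beyond strong connectivity.

\begin{thm}\label{thm_chain}
Let $\mc G$ be self-damped. Then $\sigma_k(\mc G)\ge M(n,k)$. Equality holds for all $k$ if and only if the SCCs are totally ordered by reachability.
\end{thm}
\begin{proof}
All periods are $1$, so $m=n$ and the $W_\alpha$ are the eigenspaces of $A^{\otimes k}$. This gives the inequality.

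\textbf{Necessity:} Let $\mc S$ and $\mc S'$ be incomparable SCCs. Let $X$ consist of the nodes outside them that are reachable from at least one of them. No link leaves $X\cup\mc S$ or $X\cup\mc S'$. Take $k=|X|+1$, so that $M(n,k)=k!$. The set $X\cup\mc S$ supports $k$ independent eigenvectors of $A$. Their tensor products, in all orders, span an eigenspace of dimension $k!$ supported in $(X\cup\mc S)^k$. The same holds for $\mc S'$. An observing set of size $k!$ must therefore lie in $X^k$. However, the antisymmetrized product of $k$ independent eigenvectors is an eigenvector that vanishes on all words with a repeated letter, and hence on $X^k$. So $\sigma_k>k!$.

\textbf{Sufficiency:} List the SCCs as $\mc S_1,\mc S_2,\dots$, with a link from $\mc S_{t+1}$ to $\mc S_t$ for each $t$. Number the nodes of $\mc S_1$ first, then those of $\mc S_2$, and so on. Keep one link from each $\mc S_{t+1}$ to $\mc S_t$ and delete all other links between SCCs. A set that is observing after this deletion is observing before it. By Lemma~\ref{lem_interp}, it remains to show that the eigenvector matrix of the reduced $A$ is flag-regular.

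We use two facts. First, the eigenvalues of a self-damped subnetwork are algebraically independent over the weights outside it. Indeed, the coefficients of its characteristic polynomial specialize to the elementary symmetric functions of its self-link weights. Second:

$(*)$ Let $g(z)$ be a vector of rational functions over a field $\mathbb F\subset\C$, with entries linearly independent over $\C$. If $\theta$ is transcendental over $\mathbb F$, then $g(\theta)$ lies in no proper subspace defined over $\mathbb F$. So adjoining values of $g$ at algebraically independent points to a family of vectors over $\mathbb F$ raises its rank each time, until the rank is full.

Choose $s$ eigenvalues of $A$, and consider the minor of their eigenvectors on the rows $[s]$. Let $Y=\mc S_t$ contain node $s$, and put $X=\mc S_1\cup\dots\cup\mc S_{t-1}$ and $Y_0=Y\cap[s]$. Write $A_X,A_Y$ for the principal submatrices. Let $J$ be the set of chosen eigenvalues that do not belong to $A_X$, and let $J'$ be the set of unchosen eigenvalues of $A_X$. Then $|J|=|Y_0|+|J'|$.

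For $\lambda\in J$, let $x_\lambda$ be the restriction of its eigenvector to $Y$. It has no zero entry, by Lemma~\ref{lem_lin} applied to the subnetwork outside $X$. After scaling, $x_\lambda$ is either an eigenvector of $A_Y$, algebraic over the weights in $Y$, or the vector $(\lambda I-A_Y)^{-1}e_b$, where $b$ is the end of the link entering $Y$.

If $t>1$, let $(o,o')$ be the link from $Y$ to $X$. On $X$, the eigenvector of $\lambda\in J$ equals $a_{oo'}x_\lambda(o)(\lambda I-A_X)^{-1}e_{o'}$. Pass to an eigenbasis of $A_X$. In this basis the cyclic vector $e_{o'}$ has no zero coordinate, and the chosen eigenvectors of $A_X$ are coordinate vectors. Up to a nonzero factor, our minor is therefore the determinant with columns $\lambda\in J$ and rows
\[
\bigl(x_\lambda(i)\bigr)_\lambda\ \ (i\in Y_0),\qquad
\Bigl(\frac{x_\lambda(o)}{\lambda-\theta}\Bigr)_\lambda\ \ (\theta\in J').
\]
For $t=1$ only the first group of rows occurs.

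In the first group, the columns that are eigenvectors of $A_Y$ have the largest possible rank, by Corollary~\ref{cor_minors}. Fact $(*)$ applies to the other columns, since $e_b$ is cyclic for $A_Y$. So the first group has rank $|Y_0|$. The functions $x_\lambda(o)/(\lambda-z)$, $\lambda\in J$, are linearly independent, so $(*)$ also applies to the rows of the second group. They raise the rank to $|J|$, and the minor is nonzero.
\end{proof}

For a general seed we replace the eigenspaces by a single joint kernel. For an $n\times n$ matrix $X$, write
\[
\rho(X)=\sum_{t=1}^kI^{\otimes(t-1)}\otimes X\otimes I^{\otimes(k-t)} .
\]

\begin{lem}\label{lem_kernel}
Let $\mc U$ be a complex space of strictly lower triangular $n\times n$ matrices, with $d=\dim\mc U\le n-1$. Then $Z_k=\bigcap_{X\in\mc U}\ker\rho(X)$ has dimension $O(n^kk^{-d/2})$, with a constant depending only on $n$.
\end{lem}
\begin{proof}
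\textbf{Step 1: some complete flag is preserved by no nonzero $X\in\mc U$.} We use induction on $n$, the case $d=0$ being trivial. Choose $x$ with nonzero first coordinate and $\mc Ux\ne0$. An element of $\mc U$ that preserves $\C x$ annihilates $x$, since it is nilpotent. These elements form a space of dimension at most $n-2$. They act faithfully, by strictly lower triangular matrices, on $\C^n/\C x\cong\operatorname{span}(e_2,\dots,e_n)$. Induction completes the flag.

Let $\mathfrak b$ be the space of lower triangular matrices. By Step~1, there is an invertible $g_0$ with $g_0\,\mc U\cap\mathfrak b\,g_0=0$. Put $N=\binom n2$. Let $\Lambda$ be an affine space through $g_0$ whose direction is complementary to $g_0\,\mc U\oplus\mathfrak b\,g_0$. Its dimension is $N-d$.

\textbf{Step 2: one irreducible summand.} By Schur--Weyl duality~\cite[Lectures 4 and 6]{FH}, $(\C^n)^{\otimes k}$ is a sum of irreducible $GL_n$-modules $\mathbb V_\nu$, indexed by partitions $\nu=(\nu_1,\dots,\nu_n)$ of $k$. With $l_i=\nu_i+n-i$ and $R=1+l_1-l_n$, the multiplicity of $\mathbb V_\nu$ is
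\begin{equation}\label{eq_mult}
\frac{k!\prod_{i<j}(l_i-l_j)}{l_1!\cdots l_n!}\le k^{-N}\binom{k+N}{l}R^N .
\end{equation}
Subtracting $\nu_n$ from each entry of $\nu$ twists $\mathbb V_\nu$ by a power of the determinant, which does not affect the action of $\mc U$. After this twist, the representation is polynomial of degree less than $nR$.

By the Lie--Kolchin theorem, there is a nonzero functional $\psi$ on it with $\psi(bw)=\chi(b)\psi(w)$ for all invertible $b\in\mathfrak b$, where $\chi$ is a character. Put $h_w(g)=\psi(gw)$. By irreducibility, $w\mapsto h_w$ is injective. If $\mc U$ annihilates $w$, then
\[
h_w(b\,g\exp X)=\chi(b)\,h_w(g),\qquad X\in\mc U .
\]
By the inverse function theorem at $(b,g,X)=(I,g_0,0)$, the matrices $b\,g\exp X$ with $g\in\Lambda$ cover a neighborhood of $g_0$. So the polynomial $h_w$ is determined by its restriction to $\Lambda$. The joint kernel in $\mathbb V_\nu$ thus has dimension at most $(nR)^{N-d}$.

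\textbf{Step 3: summation.} Combining this bound with~\eqref{eq_mult} gives
\[
\dim Z_k\le n^{k+2N}k^{-N}\,\mathbb E\bigl[(1+\max_il_i-\min_il_i)^{2N-d}\bigr],
\]
where $l$ is now a multinomial vector with $k+N$ trials and $n$ equally likely outcomes. The absolute central moments of order $s$ of each $l_i$ are $O(k^{s/2})$. So the expectation is $O(k^{N-d/2})$.
\end{proof}

\begin{thm}\label{thm_rate}
Let $\mc G$ be a fixed network on $n$ nodes. If it has full S-rank and $c$ weak components, and $m$ is given by~\eqref{eq_m}, then
\[
\sigma_k(\mc G)=\Theta\bigl(n^k/k^{(m-c)/2}\bigr)\qquad(k\to\infty).
\]
If its S-rank is $r<n$, then $\sigma_k(\mc G)/n^k\to1$.
\end{thm}
\begin{proof}
The last claim follows from $n^k-r^k\le\sigma_k\le n^k$. Assume full S-rank.

\textbf{Necessity:} Each $U_j$ is supported in one weak component. Let $\kappa(\alpha)$ list the sums of the $\alpha_j$ over the $c$ weak components. Then $W_\alpha$ is supported on the words whose numbers of letters in these components are given by $\kappa(\alpha)$. By Corollary~\ref{cor_spaces}, at least $\dim W_\alpha/L$ of these words carry sensors. Different values of $\kappa$ give disjoint sets of words.

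The numbers $\dim W_\alpha/n^k$ form a multinomial distribution with means $kp_j/n$, whose variances sum to at most $k$. So at least three quarters of its mass lies on contents with $|\alpha_j-kp_j/n|\le2\sqrt k$ for all $j$. At most $(4\sqrt k+1)^{m-c}$ of these contents share a value of $\kappa$. Summing over them gives
\[
\sigma_k\ge\frac{3n^k}{4L(4\sqrt k+1)^{m-c}} .
\]

\textbf{Sufficiency:} Number the nodes so that $A$ is block lower triangular, with the SCCs as diagonal blocks. Let $\mc T$ be the algebra of complex polynomials in $A^L$. Its elements act as scalars on each $U_j$, and $\dim\mc T=m$ by Lemma~\ref{lem_indep}. Let $\mc T_h$ consist of the $X\in\mc T$ with $X_{ji}=0$ whenever $j-i>h$.

We claim that $1\le\dim\mc T_0\le c$. The identity belongs to $\mc T_0$. Any $X\in\mc T_0$ is both upper triangular and block lower triangular, so it is block diagonal. Each block commutes with the corresponding block of $A$, and has its first coordinate vector as an eigenvector. That vector is cyclic for the block of $A$ by Lemma~\ref{lem_lin}, so the block of $X$ is scalar. Thus $X$ is diagonal. Since it commutes with $A$, it is constant on each weak component. This proves the claim.

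For $X\in\mc T_h$ with $h\ge1$, let $X_h$ be its part on the $h$th subdiagonal. Let $\mc U$ be the span of all these matrices. Then
\[
\dim\mc U=\sum_{h\ge1}\dim(\mc T_h/\mc T_{h-1})=m-\dim\mc T_0,
\]
which lies between $m-c$ and $n-1$. Let $Z_k$ be as in Lemma~\ref{lem_kernel}. Choose a set $\Omega$ of $\dim Z_k$ coordinates on which no nonzero element of $Z_k$ vanishes. Its size is $O(n^kk^{-(m-c)/2})$.

Suppose that an eigenvector $w$ vanishes on $\Omega$. It lies in some $W_\alpha$, so $\rho(X)w$ is a multiple of $w$ for each $X\in\mc T$. Grade the words by the sum of their letters. Let $\hat w\ne0$ be the part of $w$ of highest grade, say $s$. For $X\in\mc T_h$ with $h\ge1$, the part of $\rho(X)w$ of grade $s+h$ is $\rho(X_h)\hat w$, and it must be zero. Hence $\hat w\in Z_k$. But $\hat w$ vanishes wherever $w$ does, which contradicts the choice of $\Omega$.
\end{proof}

\section{Application to Identical Agents}\label{sec_app}
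Consider $k$ agents with the same dynamics $x^s(t+1)=Ax^s(t)$. Their initial states are random, possibly correlated, and have finite moments. The mixed moment $\mathbb E[x^1\otimes\dots\otimes x^k]$ evolves under $A^{\otimes k}$, and a sensor at $i_1\cdots i_k$ records $\mathbb E[x^1_{i_1}\cdots x^k_{i_k}]$. So $\sigma_k$ is the least number of such statistics whose time series determine the whole mixed moment. In continuous time, $A^{\otimes k}$ is replaced by $\rho(A)$, the matrix of the $k$th Cartesian power.

\begin{cor}
Let $\mc G$ be SC, aperiodic and of full S-rank. Then $\rho(A)$ is observable from $\mc B_{n,k}$ and from no set of fewer than $M(n,k)$ nodes.
\end{cor}
\begin{proof}
The matrix $\rho(A)$ acts on $W_\alpha$ as $\sum_j\alpha_jy_j$. Suppose that $\sum_jd_jy_j=0$, where $d$ is a difference of two contents. Applying the transposition of $y_i$ and $y_j$ and subtracting gives $(d_i-d_j)(y_i-y_j)=0$. So all $d_j$ are equal, and their sum is zero. Hence $\rho(A)$ and $A^{\otimes k}$ have the same eigenspaces, and Theorem~\ref{thm_sc} applies.
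\end{proof}

\section{Illustrative Examples}\label{sec_ex}
For $k\le n$, Definition~\ref{def_GP} gives
\[
\mc B_{n,k}=[1]\times[2]\times\dots\times[k].
\]
Thus an SC aperiodic seed of full S-rank needs exactly $k!$ sensors in this range, however large $n$ is. Optimal sets need not be products. For a two-node SC self-damped seed and $k=4$, the minimum is six, which is not the size of any product set. It is attained by
\[
\mc B_{2,4}=\{1111,\,1211,\,1121,\,1112,\,1212,\,1122\}.
\]
Table~\ref{tab} evaluates Theorem~\ref{thm_sc} for three seeds on three nodes. Each seed is observable from a single node, but their powers behave differently. By Theorem~\ref{thm_chain}, the first of the three rows also applies to the one-way self-damped line.

\begin{table}[h]
\centering
\caption{Values of $\sigma_k$ for three-node seeds}\label{tab}
\begin{tabular}{l|rrrrrr}
$k$ & 1&2&3&4&5&6\\
Number of nodes & 3&9&27&81&243&729\\ \hline
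Two-way line, self-damped & 1&2&6&12&30&90\\
Directed cycle & 1&3&9&27&81&243\\
Two-way line, no self-links & 1&5&19&65&211&665
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec_con}
When all factors of a Kronecker power carry the same generic weights, the seed graph still determines the number of sensor or driver nodes, but this number can be far larger than the structural count for the product pattern. We found it exactly for SC seeds and for self-damped seeds whose SCCs form a chain, and up to constant factors for every fixed seed. The parameters in these formulas are obtained from a maximum matching and a graph search on the seed alone. The exact value for the remaining seeds is left open. Our results also do not address symmetric or time-varying weights, or the conditioning of the optimal placements.

\begin{thebibliography}{99}
\bibitem{leskovec} J. Leskovec, D. Chakrabarti, J. Kleinberg, C. Faloutsos, and Z. Ghahramani, ``Kronecker graphs: An approach to modeling networks,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
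\bibitem{chapman} A. Chapman, M. Nabi-Abdolyousefi, and M. Mesbahi, ``Controllability and observability of network-of-networks via Cartesian products,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{grid} G. Notarstefano and G. Parlangeli, ``Controllability and observability of grid graphs via reduction and symmetries,'' arXiv:1203.0129, 2012.
\bibitem{DK} M. Doostmohammadian and U. A. Khan, ``Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product,'' arXiv:1912.03470, 2019.
\bibitem{hao} Y. Hao, Q. Wang, Z. Duan, and G. Chen, ``Controllability of Kronecker product networks,'' \emph{Automatica}, vol. 110, 2019; arXiv:1906.11551.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
\bibitem{yuan} Z. Yuan, C. Zhao, Z. Di, W.-X. Wang, and Y.-C. Lai, ``Exact controllability of complex networks,'' \emph{Nature Commun.}, vol. 4, 2013.
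\bibitem{zhou} T. Zhou, ``Minimal inputs/outputs for a networked system,'' arXiv:1610.00063, 2016.
\bibitem{olshevsky} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{GP} A. M. Garsia and C. Procesi, ``On certain graded $S_n$-modules and the $q$-Kostka polynomials,'' \emph{Adv. Math.}, vol. 94, 1992.
\bibitem{emmrich} T. Emmrich, ``Chebotar\"ev's nonvanishing minors for eigenvectors of random matrices and graphs,'' arXiv:2304.12075, 2023.
\bibitem{BGS} L. Bary-Soroker, D. Garzoni, and S. Sodin, ``Irreducibility of the characteristic polynomials of random tridiagonal matrices,'' arXiv:2502.17218, 2025.
\bibitem{serre} J.-P. Serre, \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.
\bibitem{hosoe} S. Hosoe and K. Matsumoto, ``On the irreducibility condition in the structural controllability theorem,'' \emph{IEEE Trans. Autom. Control}, vol. 24, 1979.
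\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}. Springer, 1991.
\end{thebibliography}
\end{document}
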